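\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ol}{\overline}

\begin{document}
\title[Fisher information regularization on unstructured meshes]{Accuracy of optimal transport with Fisher information regularization on unstructured meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li, Yin and Osher added a discrete Fisher information, with weight $\beta^2$, to the discretized Benamou--Brenier formula in order to apply Newton's method. We determine the accuracy of their scheme on unstructured meshes, where the unregularized scheme is known to be inconsistent. On every Voronoi mesh of size $h\le\beta$, and for all probability measures, the error in the squared Wasserstein distance is $O(h^2/\beta^2+\beta\log(1/\beta))$. A matching lower bound holds on all quasi-uniform anisotropic meshes, so the best rate there is $(h\log(1/h))^{2/3}$. On periodic meshes we compute the coefficient of $h^2/\beta^2$. For smooth geodesics the scheme is of first order and its densities converge in $L^1$.
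\end{abstract}
\maketitle

\section{Introduction}
The Benamou--Brenier formula \cite{BB} turns the computation of the Wasserstein distance $W_2$ into a convex problem for a density and a flux. Its finite volume discretization can be written on any Voronoi mesh, and it converges on cubic lattices \cite{GM}. In general, however, it computes the wrong number. Gladbach, Kopfer and Maas \cite{GKM} showed that convergence essentially requires an isotropy condition on each cell. Without it, the density oscillates at the mesh scale so as to occupy the cells in which motion is cheapest. On periodic meshes the limit is then the transport distance of a different norm \cite{GKMP}.

Li, Yin and Osher \cite{LYO} work on a cubic lattice and add $\beta^2$ times a discrete Fisher information to the kinetic energy. This term keeps the density positive and makes the problem strictly convex, so that Newton's method applies. In their setting it is a source of error, accepted for the sake of speed. But it also penalizes oscillations. This suggests a question: \emph{on a mesh where the unregularized scheme is wrong, how accurate is the regularized scheme, and which $\beta$ is best?}

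In this paper we answer the question for the fully discrete scheme. Let $h$ be the larger of the mesh size and the time step. There are four results. (1) For $\beta\ge h$ and arbitrary probability measures, discretized by smoothing at scale $\beta$, the error is at most $C(h^2/\beta^2+\beta\log(1/\beta))$. For Voronoi meshes $C$ depends only on the domain. No isotropy, shape regularity or CFL condition is needed. (2) On quasi-uniform anisotropic meshes this is the exact order of the worst error. The best choice is $\beta^3\asymp h^2/\log(1/h)$, with error of order $(h\log(1/h))^{2/3}$. (3) On periodic meshes, for $h\ll\beta\ll h^{3/4}$, the leading term of the error is given by a quartic form in the displacement, computed from a linear cell problem. (4) For smooth positive geodesics, $\beta=\sqrt h$ gives the error $O(h)$ and an $L^1$ rate for the densities.

Several earlier results are close to ours. Lavenant \cite{Lav} proved convergence of the fully discrete unregularized scheme on regular isotropic meshes, without a rate. Natale and Todeschi \cite{NT} obtained the rate $O(h)$ for smooth positive solutions, again on regular isotropic meshes, and observed oscillations which prevent strong convergence of the densities. For arbitrary measures, Ishida and Lavenant \cite{IL} obtained $O(h^{1/2})$ with a different scheme on a periodic Cartesian grid. Closest in spirit, Forkert, Maas and Portinale \cite{FMP} proved that the gradient flow structure of the Fokker--Planck equation passes to the limit on regular meshes without isotropy, because its solutions do not oscillate. Their result is qualitative and the diffusion is fixed. We are not aware of an earlier error estimate for $W_2$ by a two-point flux scheme without isotropy.

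Section 2 recalls the facts we need in continuous space. Section 3 contains the discrete problem, the theorems and their proofs. Section 4 gives two examples, and section 5 discusses what remains open.

\section{Review}
Let $\Omega\subset\R^d$ be compact and convex with nonempty interior. For probability measures $\mu,\nu$ on $\Omega$,
\[
W_2^2(\mu,\nu)=\min_\pi\int|x-y|^2\,d\pi(x,y),
\]
where $\pi$ has marginals $\mu,\nu$. The constant speed geodesics from $\mu$ to $\nu$ are the curves $((1-t)x+ty)_\#\pi$ with $\pi$ optimal \cite[Theorem 7.2.2]{AGS}. The regularized problem is
\begin{equation}\label{cont}
\inf\Big\{\int_0^1\!\!\int_\Omega\Big(\frac{|m|^2}{\rho}+\beta^2|\nabla\log\rho|^2\rho\Big)dx\,dt:\ \partial_t\rho+\nabla\cdot m=0\Big\},
\end{equation}
with end points $\mu,\nu$ and no flux through $\partial\Omega$. For $\beta=0$ its value is $W_2^2(\mu,\nu)$. For $\beta>0$ it is the Schr\"odinger bridge problem, up to a constant \cite{CGP}. A bias of order $\beta\log(1/\beta)$ is familiar from entropic transport \cite{CPT}.

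\emph{Duality.} There is a function $u$ on $\R^d$, with Lipschitz constant at most $\operatorname{diam}\Omega$, such that $\varphi(t,y)=\min_{x\in\R^d}\{u(x)+|x-y|^2/(2t)\}$, $\varphi(0,\cdot)=u$, satisfies
\begin{equation}\label{dual}
W_2^2(\mu,\nu)=2\int\varphi(1,\cdot)\,d\nu-2\int\varphi(0,\cdot)\,d\mu .
\end{equation}
To obtain $u$, compose a Kantorovich potential on $\Omega$ with the projection onto $\Omega$, which does not increase distances to points of $\Omega$. By the theory of the Hopf--Lax formula \cite[\S3.3]{Ev}, $\varphi$ is Lipschitz in $(t,x)$, with a constant depending only on $\Omega$, and
\begin{equation}\label{HJ}
\partial_t\varphi+\tfrac12|\nabla\varphi|^2=0\quad\text{a.e.},\qquad D^2\varphi(t,\cdot)\le\Id/t\quad\text{as measures}.
\end{equation}
Below, $\eta_s$ is a smooth, even, nonnegative mollifier supported in $B(0,s)$.

\emph{Cheeger's inequality.} We use Bobkov's theorem \cite[Theorem 1.2]{Bob}, which extends \cite{KLS}. Let $\gamma$ be a continuous log-concave probability density on $\Omega$, let $z\in\R^d$, and let $\psi$ have $\gamma$-median zero. Then
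\begin{equation}\label{cheeger}
\int_\Omega|\psi|\gamma\,dx\le C\Big(\int_\Omega|x-z|^2\gamma\,dx\Big)^{1/2}\int_{\operatorname{int}\Omega}\gamma\,d|D\psi|
\end{equation}
with a universal $C$. The inequality passes from Lipschitz to $BV$ functions by strict approximation.

\section{Error estimates}
\subsection{Problem formulation}
A \emph{mesh} consists of finitely many compact convex cells $\Omega_i$, $i\in V$, with union $\Omega$ and nonempty disjoint interiors, and of distinct nodes $x_i\in\Omega_i$. The graph $G=(V,E)$ has an edge $ij$ when $\sigma_{ij}=\Omega_i\cap\Omega_j$ has positive $(d-1)$-dimensional measure. Let $N(i)$ be the set of neighbors of $i$, and put
\[
d_{ij}=|x_j-x_i|,\quad n_{ij}=\frac{x_j-x_i}{d_{ij}},\quad \omega_{ij}=|\sigma_{ij}|d_{ij},\quad \nabla_{ij}\psi=\frac{\psi_j-\psi_i}{d_{ij}} .
\]
We assume that $n_{ij}$ is the outer normal of $\Omega_i$ on $\sigma_{ij}$, and that
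\begin{equation}\label{kappa}
\sum_{j\in N(i)}\omega_{ij}\le\kappa|\Omega_i|\qquad(i\in V).
\end{equation}
The Voronoi mesh of \emph{any} finite subset of $\Omega$ qualifies with $\kappa=2d$, because the pyramid with apex $x_i$ and base $\sigma_{ij}$ has volume $\omega_{ij}/(2d)$. Unless stated otherwise, positive constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $\Omega$ and $\kappa$. Define
\[
A_i=\frac1{2|\Omega_i|}\sum_{j\in N(i)}\omega_{ij}\,n_{ij}\otimes n_{ij}.
\]
Its Frobenius norm satisfies $|A_i|\le\kappa/2$. On a cubic lattice $A_i=\Id$. For symmetric means, the isotropy condition of \cite{GKM} reads $A_i\le(1+o(1))\Id$.

Let $\mathcal P_o(G)$ be the set of strictly positive probability vectors. We identify $p\in\mathcal P_o(G)$ with $\sum p_i\delta_{x_i}$ and write $\rho_i=p_i/|\Omega_i|$, $\ip\psi p=\sum\psi_ip_i$. Let $g_{ij}$ be either the arithmetic or the logarithmic mean of $\rho_i,\rho_j$, the two choices named in \cite{LYO}. In both cases
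\begin{equation}\label{means}
\sqrt{\rho_i\rho_j}\le g_{ij}\le\tfrac12(\rho_i+\rho_j),\qquad|\nabla_{ij}\rho|\le g_{ij}|\nabla_{ij}\log\rho| .
\end{equation}
Sums over $E$ count each edge once. Put $\E_p(\phi,\psi)=\sum_E\omega_{ij}g_{ij}\nabla_{ij}\phi\nabla_{ij}\psi$ and $\E_p(\phi)=\E_p(\phi,\phi)$. For a flux $m_{ij}=-m_{ji}$, the kinetic energy and the Fisher information are
\[
\K(m,p)=\sum_E\omega_{ij}\frac{m_{ij}^2}{g_{ij}},\qquad\I(p)=\E_p(\log\rho).
\]

Let $\Delta t=1/L$ and $t_l=l\Delta t$. A \emph{path} consists of $p_0,\dots,p_L\in\mathcal P_o(G)$ and fluxes $m_0,\dots,m_{L-1}$ satisfying the discrete continuity equation
\begin{equation}\label{CE}
\frac1{\Delta t}\ip\chi{p_{l+1}-p_l}=\sum_E\omega_{ij}m_{ij,l}\nabla_{ij}\chi\qquad(\chi\in\R^V).
\end{equation}
We write $\K_l=\K(m_l,p_l)$ and $\I_l=\I(p_l)$. A bar denotes the time average, as in $\ol\K=\Delta t\sum_{l=0}^{L-1}\K_l$. The \textbf{discretized problem} is
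\begin{equation}\label{problem}
\V_\beta(p^0,p^1)=\inf\big\{\ol\K+\beta^2\ol\I:\ \text{paths with }p_0=p^0,\ p_L=p^1\big\}.
\end{equation}
On a cubic lattice this is the problem of \cite{LYO}, up to the factor $\Delta t$ and the conventions at the boundary and at the first time step. The objective is convex. For $\beta>0$ the infimum is attained, since $\I$ blows up at the boundary of the simplex. These facts are proved in \cite{LYO} for the arithmetic mean and are standard for the logarithmic mean. In particular $\V_\beta$ is convex.

It remains to discretize the data, which must be strictly positive. Set
\[
h=\max\{\Delta t,\ \max_i\operatorname{diam}\Omega_i\},\qquad r=\max\{h,\beta\},
\]
and assume throughout that $r\le\frac12$. For a positive function $f$, let $\mathcal Sf\in\mathcal P_o(G)$ be proportional to $(|\Omega_i|f(x_i))_i$. Define
\[
F(y)=e^{-\sqrt{1+|y|^2}},\qquad\Pi\delta_z=\mathcal S\,F\Big(\frac{\cdot-z}r\Big),\qquad\Pi\mu=\int\Pi\delta_z\,d\mu(z).
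\]
For $z\in\Omega$ and $h\le R\le1$, the function $F((\cdot-z)/R)$ varies by at most a factor $e$ on each cell, and its integral over $\Omega$ is of order $R^d$. Hence
\begin{equation}\label{data}
W_2(\Pi\mu,\mu)\le Cr .
\end{equation}

\subsection{Properties of the discretized problem}
We study the worst error over all probability measures on $\Omega$,
\[
\err(\beta)=\sup_{\mu,\nu}\big|\V_\beta(\Pi\mu,\Pi\nu)-W_2^2(\mu,\nu)\big| .
\]

\begin{theorem}\label{main}
For every mesh and every $\beta\ge0$,
\[
\err(\beta)\le C\Big(\frac{h^2}{r^2}+r\log\frac1r\Big).
\]
If $\mu,\nu,\kappa$ are fixed, $\beta\to0$ and $h/\beta\to0$, then along a subsequence the minimizers $p_{\lfloor t/\Delta t\rfloor}$ converge in $W_2$, for every $t$, to a constant speed geodesic from $\mu$ to $\nu$.
\end{theorem}

\begin{theorem}\label{sharp}
Suppose that for some $\zeta>0$ the mesh is quasi-uniform and anisotropic, in the sense that
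\[
\min_Ed_{ij}\ge\zeta h,\qquad\sum_i|\Omega_i|\,|A_i-\Id|^2\ge\zeta .
\]
There are $c,r_0>0$, depending only on $\Omega,\kappa,\zeta$, such that for $r\le r_0$,
\[
\err(\beta)\ge c\Big(\frac{h^2}{r^2}+r\log\frac1r\Big).
\]
Consequently, for small $h$, $\inf_{0\le\beta\le r_0}\err(\beta)$ is of exact order $(h\log\frac1h)^{2/3}$. This order is reached at $\beta=(h^2/\log\frac1h)^{1/3}$.
\end{theorem}

We regard a vertex function $\psi$ also as a piecewise constant function, extended by zero outside $\Omega$, and let $\TV(\psi)$ be its total variation on $\R^d$. By the trace theorem,
\begin{equation}\label{trace}
\TV(\psi)=\sum_E\omega_{ij}|\nabla_{ij}\psi|+\int_{\partial\Omega}|\psi|\le C\Big(\|\psi\|_{L^1}+\sum_E\omega_{ij}|\nabla_{ij}\psi|\Big).
\end{equation}
The proofs have three steps.

\smallskip
(1) The defect $A_i-\Id$ need not be small, but it is the discrete divergence of a field of size $h$. So a density can profit from it only by oscillating. This is a weighted form of the macroscopic isotropy found in \cite[Lemma 5.4]{GKM}.

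\begin{lemma}\label{consistency}
Let $p\in\mathcal P_o(G)$.
\begin{itemize}
\item[(a)] $\TV(\rho)\le C(1+\sqrt{\I(p)})$.
\item[(b)] For any matrices $M_i$, $\ \big|\sum_i|\Omega_i|(A_i-\Id):M_i\big|\le h\,\TV(M)$.
\item[(c)] Let $\phi_i\in\R$, $\xi_i\in\R^d$ and $\Gamma_i\ge0$ satisfy, for all $i$ and $j\in N(i)$,
\[
|\xi_i|,\,|\nabla_{ij}\phi|\le\Lambda,\qquad|\nabla_{ij}\phi-\xi_i\cdot n_{ij}|\le h\Gamma_i,\qquad|\nabla_{ij}\xi|\le\Gamma_i .
\]
Then, with $C$ depending also on $\Lambda$,
\begin{gather}
\E_p(\phi)\le\sum_ip_i\,\xi_i^TA_i\xi_i+Ch\ip\Gamma p,\label{onesided}\\
\Big|\E_p(\phi)-\sum_ip_i|\xi_i|^2\Big|\le Ch\big(1+\sqrt{\I(p)}+\ip\Gamma p\big).\label{twosided}
\end{gather}
\end{itemize}
\end{lemma}

(2) We deduce a lower bound for every path. The potential $\varphi$ is not smooth, but semiconcavity controls its Hessian in an integral sense, as in \cite{LT}. The resulting term is again bounded by the Fisher information.

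\begin{lemma}\label{lower}
Every path satisfies $W_2^2(p_0,p_L)\le\ol\K+Ch\,\ol\I^{1/2}+Ch\log\frac1h$.
\end{lemma}

(3) We transport a point mass as a bump whose variance grows like that of a Brownian bridge, as is done in continuous space in \cite{BM}. The bump may carry a small oscillation $a$, which will give Theorem \ref{sharp}.

\begin{lemma}\label{upper}
Let $z_0,z_1\in\Omega$, $\xi=z_1-z_0$ and $\alpha_i=\xi^T(A_i-\Id)\xi$. Put
\[
z(t)=z_0+t\xi,\quad R(t)^2=r^2+\frac r{10}t(1-t),\quad f(t,x)=F\Big(\frac{x-z(t)}{R(t)}\Big),
\]
and $q_l=\mathcal Sf(t_l,\cdot)$. Let $|a_i|\le1$, $0\le\epsilon\le\frac12$, $\epsilon_0=\epsilon_L=0$ and $|\epsilon_{l+1}-\epsilon_l|\le\epsilon\Delta t$. There is a path from $\Pi\delta_{z_0}$ to $\Pi\delta_{z_1}$ with
\begin{align}
\ol\K&\le|\xi|^2-\Delta t\sum_l\epsilon_l\ip{a\alpha}{q_l}+C\Big(r\log\frac1r+\frac h{\sqrt r}+\epsilon^2\Big),\label{upK}\\
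\beta\,\ol\I^{1/2}&\le C\Big(r\log\frac1r\Big)^{1/2}+(1+C\epsilon)\,\beta\Big(\Delta t\sum_l\epsilon_l^2\,\E_{q_l}(a)\Big)^{1/2}.\label{upI}
\end{align}
\end{lemma}

Steps (2) and (3) use the usual duality gap identity. For a path and any $\phi_0,\dots,\phi_L\in\R^V$, set
\[
\G_l=\sum_E\omega_{ij}g_{ij,l}\Big(\frac{m_{ij,l}}{g_{ij,l}}-\nabla_{ij}\phi_{l+1}\Big)^2,\qquad
\HH_l=\frac2{\Delta t}\ip{\phi_{l+1}-\phi_l}{p_l}+\E_{p_l}(\phi_{l+1}).
\]
Expanding the square and using \eqref{CE} gives
\begin{equation}\label{identity}
\ol\K=2\ip{\phi_L}{p_L}-2\ip{\phi_0}{p_0}+\ol\G-\ol\HH .
\end{equation}
Suppose instead that only the $p_l$ are given, and that
\begin{equation}\label{residual}
\Big|\frac1{\Delta t}\ip\chi{p_{l+1}-p_l}-\E_{p_l}(\phi_{l+1},\chi)\Big|\le e_l\,\E_{p_l}(\chi)^{1/2}\qquad(\chi\in\R^V).
\end{equation}
Then the linear functional on the left equals $\E_{p_l}(\chi^*,\cdot)$ for some $\chi^*$ with $\E_{p_l}(\chi^*)\le e_l^2$. The flux $m_{ij,l}=g_{ij,l}\nabla_{ij}(\phi_{l+1}+\chi^*)$ satisfies \eqref{CE} and $\G_l\le e_l^2$. Both sides of \eqref{residual} are unchanged when a constant is added to $\chi$.

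\begin{proof}[Proof of Lemma \ref{consistency}]
By \eqref{kappa} and \eqref{means}, $\sum_E\omega_{ij}g_{ij}\le\kappa/2$. The Cauchy--Schwarz inequality gives $\sum_E\omega_{ij}|\nabla_{ij}\rho|\le(\kappa\I(p)/2)^{1/2}$, and (a) follows from \eqref{trace}.

By the divergence theorem, $|\Omega_i|\Id=\int_{\partial\Omega_i}(x-x_i)\otimes n$. Therefore
\begin{equation}\label{divform}
|\Omega_i|(\Id-A_i)=\sum_{j\in N(i)}B_{ij}+\int_{\partial\Omega_i\cap\partial\Omega}(x-x_i)\otimes n,
\end{equation}
where $B_{ij}=\int_{\sigma_{ij}}\big(x-\frac{x_i+x_j}2\big)\otimes n_{ij}$. We have $B_{ji}=-B_{ij}$ and $|B_{ij}|\le h|\sigma_{ij}|$. Summation by parts gives (b).

For (c), let $\E_p^+$ be the form $\E_p$ built with the arithmetic mean. Then
\[
0\le\E_p^+(\phi)-\E_p(\phi)\le\Lambda^2\sum_E\omega_{ij}|\rho_i-\rho_j|\le Ch\,\TV(\rho),
\]
and by \eqref{kappa},
\[
\E_p^+(\phi)=\frac12\sum_i\rho_i\sum_{j\in N(i)}\omega_{ij}(\nabla_{ij}\phi)^2=\sum_ip_i\,\xi_i^TA_i\xi_i+O(h\ip\Gamma p).
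\]
This proves \eqref{onesided}. Now take $M_i=\rho_i\,\xi_i\otimes\xi_i$. Since $|\nabla_{ij}M|\le C(|\nabla_{ij}\rho|+\rho_i\Gamma_i)$, we have $\TV(M)\le C(\TV(\rho)+\ip\Gamma p)$. Thus (a) and (b) give \eqref{twosided}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lower}]
Take $\varphi$ from \eqref{dual} for the pair $p_0,p_L$. Let $\phi(t,\cdot)=\varphi(t+h,\cdot)*\eta_h$ and
\begin{equation}\label{samples}
\phi_{i,l}=\phi(t_l,x_i),\qquad\xi_{i,l}=\frac1{\Delta t}\int_{t_l}^{t_{l+1}}\nabla\phi(t,x_i)\,dt .
\end{equation}
Since $|\phi-\varphi|\le Ch$ and $\G_l\ge0$, \eqref{identity} gives $W_2^2(p_0,p_L)\le\ol\K+\ol\HH+Ch$. By \eqref{HJ} and Jensen's inequality in $x$ and $t$,
\begin{equation}\label{sub}
\frac2{\Delta t}(\phi_{i,l+1}-\phi_{i,l})\le-|\xi_{i,l}|^2 .
\end{equation}

Let $\mathfrak m_t$ be the measure $|D^2\varphi(t+h,\cdot)|$, and let $\Gamma(t,x)=\mathfrak m_t(B(x,4h))/|B(0,4h)|$. The field $\nabla\varphi(t+h,\cdot)$ is bounded and locally $BV$, so $|D(|\nabla\varphi|^2)|\le C\mathfrak m_t$. With \eqref{HJ}, this gives for a.e.\ $t$
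\[
|D^2\phi(t,y)|+|\partial_t\nabla\phi(t,y)|\le C\,\Gamma(t,x)\qquad\text{if }|y-x|\le3h .
\]
This covers all $x\in\Omega_i$ and all $y$ on the segments $[x_i,x_j]$, $j\in N(i)$. Integrate along these segments and in time, and use $\Delta t\le h$. It follows that $\phi_{l+1}$ and $\xi_l$ satisfy the hypotheses of Lemma \ref{consistency}(c), with $\Gamma_i$ equal to $C$ times the average of $\Gamma$ over $[t_l,t_{l+1}]\times\Omega_i$. By \eqref{twosided} and \eqref{sub},
\[
\HH_l\le Ch\Big(1+\sqrt{\I_l}+\frac1{\Delta t}\int_{t_l}^{t_{l+1}}\!\!\int\tilde\rho_l\,d\mathfrak m_t\,dt\Big),
\]
where $\tilde\rho_l(x)$ is the average of $\rho_l$ over $B(x,4h)$. This is a Lipschitz probability density with compact support.

The norm of a nonnegative matrix is at most its trace, so \eqref{HJ} yields $\mathfrak m_t\le C/(t+h)-\Delta\varphi(t+h,\cdot)$. Hence
\[
\int\tilde\rho_l\,d\mathfrak m_t\le\frac C{t+h}+\int\nabla\tilde\rho_l\cdot\nabla\varphi\,dx\le\frac C{t+h}+C\,\TV(\rho_l).
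\]
By Lemma \ref{consistency}(a), $\ol\HH\le Ch(\log\frac1h+\ol\I^{1/2})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{upper}]
Define
\[
P_{i,l}=f(t_l,x_i)(1+\epsilon_la_i),\qquad p_{i,l}=\frac{|\Omega_i|P_{i,l}}{Z_l},\qquad\phi_{i,l}=\xi\cdot x_i-\frac{t_l}2|\xi|^2,
\]
where $Z_l$ normalizes $p_l$. The end points are as required. The main task is to prove \eqref{residual} with $e_l=C(r/R(t_l)+\epsilon)$.

Fix $l$. Write $z=z(t_l)$, $R=R(t_l)\in[r,1]$, $\E=\E_{p_l}$, and
\[
\gamma=f(t_l,\cdot)/Z_l,\qquad w(x)=e^{|x-z|/(4R)} .
\]
We have $Z_l\asymp R^d$ and $\int_\Omega w^2\gamma\asymp\int_\Omega\gamma\asymp1$. Both $\log\gamma$ and $\log w$ are $1/R$-Lipschitz. So for $x\in\Omega_i$ and $j\in N(i)$,
\begin{equation}\label{compare}
\gamma(x)\asymp\rho_i\asymp g_{ij},\qquad|\gamma(x)-g_{ij}|\le C(h/R+\epsilon)g_{ij}.
\end{equation}

\emph{First, we estimate the time difference.} We have
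\[
\partial_tf=-\xi\cdot\nabla f-\frac{\dot R(t)}{R(t)}(x-z(t))\cdot\nabla f,\qquad|\dot R(t)|\le\frac r{20R(t)}\le\frac1{20}.
\]
Let $t\in[t_l,t_{l+1}]$, $x,x'\in\Omega_i$ and $y=|x-z|/R$. Then $|R(t)-R|\le R/20$, and so $f(t,x')\le Ce^{y/20}f(t_l,x)$. Since $|\nabla F|+|D^2F|\le CF$, both $|D^2f|$ and $|\partial_t\nabla f|$ at $(t,x')$ are at most $C(1+y)f(t,x')/R^2$. Using $(1+y)e^{y/20}\le Cw(x)$ and $h\le r$, we obtain $p_{i,l+1}\le Cw(x)p_{i,l}$ and
\begin{equation}\label{timediff}
\Big|\frac{P_{i,l+1}-P_{i,l}}{Z_l\,\Delta t}+\xi\cdot\nabla\gamma(x)\Big|\le\frac CR\Big(\frac rR+\epsilon\Big)w(x)\gamma(x).
\end{equation}

\emph{Second, we prove a Poincar\'e inequality.} Write $\|\chi\|^2=\ip{\chi^2}{p_l}$. If $\chi$ has median zero with respect to the normalized restriction of $\gamma$ to $\Omega$, then so does $\chi|\chi|$. By \eqref{cheeger}, \eqref{compare} and \eqref{kappa},
\[
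\|\chi\|^2\le CR\sum_E\omega_{ij}g_{ij}|\nabla_{ij}\chi|(|\chi_i|+|\chi_j|)\le CR\,\E(\chi)^{1/2}\|\chi\| .
\]
Also $|\ip\chi{p_{l+1}}|\le C\int_\Omega w\gamma|\chi|\le C\|\chi\|$. Hence, if we normalize instead by $\ip\chi{p_{l+1}}=0$, we have
\begin{equation}\label{poincare}
\int_\Omega w\gamma|\chi|\,dx\le C\|\chi\|\le CR\,\E(\chi)^{1/2}.
\end{equation}
With this normalization, $\ip\chi{p_{l+1}-p_l}=Z_l^{-1}\sum_i|\Omega_i|\chi_i(P_{i,l+1}-P_{i,l})$. By \eqref{timediff} and \eqref{poincare}, the bound \eqref{residual} reduces to
\begin{equation}\label{goal}
\Big|\int_\Omega\chi\,\xi\cdot\nabla\gamma\,dx+\E(\phi_{l+1},\chi)\Big|\le C\Big(\frac rR+\epsilon\Big)\E(\chi)^{1/2}.
\end{equation}

\emph{Third, we prove \eqref{goal}.} Let $\vartheta=\min\{t_l,1-t_l\}$. If $\vartheta<r$, then $R\le2r$, and each of the two terms is at most $C\E(\chi)^{1/2}$ by \eqref{poincare} and $\E(\phi_{l+1})\le C$. So assume $\vartheta\ge r$, which gives $R^2\le2r\vartheta$. Integrating by parts on each cell,
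\[
-\int_\Omega\chi\,\xi\cdot\nabla\gamma\,dx=\sum_E(\chi_j-\chi_i)\,\xi\cdot n_{ij}\int_{\sigma_{ij}}\gamma-\int_{\partial\Omega}\chi\gamma\,\xi\cdot n .
\]
By \eqref{compare}, the sum equals $\E(\phi_{l+1},\chi)+O(h/R+\epsilon)\E(\chi)^{1/2}$.

For the boundary term we use convexity. The points $z-t_l\xi$ and $z+(1-t_l)\xi$ lie in $\Omega$, so $\vartheta|\xi\cdot n|\le(x-z)\cdot n$ on $\partial\Omega$. Apply the divergence theorem on each cell to the field $(x-z)\gamma$. Its size is at most $CRw\gamma$ and its divergence is at most $Cw\gamma$ in absolute value. Thus
\[
\int_{\partial\Omega}|\chi|\gamma\,(x-z)\cdot n\le C\int_\Omega w\gamma|\chi|+CR\sum_E\omega_{ij}g_{ij}w(x_i)|\nabla_{ij}\chi|\le CR\,\E(\chi)^{1/2}.
\]
Since $R/\vartheta\le2r/R$, this proves \eqref{goal}. We obtain fluxes with $\G_l\le C(r^2/R^2+\epsilon^2)$.

\emph{Finally, we compute the cost.} Along an edge, $|\log\rho_i-\log\rho_j|\le C(h/R+\epsilon)$. The ratio of the geometric to the arithmetic mean is at least $1-\frac18(\log\rho_i-\log\rho_j)^2$. So \eqref{means} gives
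\[
\HH_l=\sum_E\omega_{ij}g_{ij}(\xi\cdot n_{ij})^2-|\xi|^2\ge\ip\alpha{p_l}-C(h/R+\epsilon)^2 .
\]
Since $\I(q_l)\le C/R^2$, Lemma \ref{consistency}(a),(b) gives $|\ip\alpha{q_l}|\le Ch/R$. Hence
\[
\ip\alpha{p_l}=\frac{\ip\alpha{q_l}+\epsilon_l\ip{a\alpha}{q_l}}{1+\epsilon_l\ip a{q_l}}=\epsilon_l\ip{a\alpha}{q_l}+O(h/R+\epsilon^2).
\]
By \eqref{data}, the first two terms on the right of \eqref{identity} add up to $|\xi|^2+O(r)$. Moreover, since $\Delta t\le r$,
\begin{equation}\label{sums}
\Delta t\sum_l\frac{r^2}{R(t_l)^2}\le Cr\log\frac1r,\qquad\Delta t\sum_l\frac h{R(t_l)}\le\frac{Ch}{\sqrt r}.
\end{equation}
Now \eqref{upK} follows from \eqref{identity}. For \eqref{upI}, combine \eqref{sums} and $\beta\le r$ with
\[
|\nabla_{ij}\log\rho|\le1/R+(1+C\epsilon)|\epsilon_l\nabla_{ij}a|,\qquad\E_{p_l}\le(1+C\epsilon)\E_{q_l}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
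By convexity, for every coupling $\pi$ of $\mu$ and $\nu$,
\begin{equation}\label{jensen}
\V_\beta(\Pi\mu,\Pi\nu)\le\int\V_\beta(\Pi\delta_{z_0},\Pi\delta_{z_1})\,d\pi(z_0,z_1).
\end{equation}
Take $\pi$ optimal and apply Lemma \ref{upper} with $\epsilon=0$. Since $2h/\sqrt r\le h^2/r^2+r$, this bounds $\V_\beta-W_2^2$ from above. The bound from below is trivial if $\beta<h$, because $\V_\beta\ge0$ and $h/r=1$. If $\beta\ge h$, it follows from Lemma \ref{lower}, \eqref{data} and $Ch\,\ol\I^{1/2}\le\beta^2\ol\I+C^2h^2/(4\beta^2)$.

Now let $\beta\to0$ and $h/\beta\to0$. The minimizers satisfy $\ol\K\le W_2^2(\mu,\nu)+o(1)$ and $h\,\ol\I^{1/2}\to0$. Write $l(t)=\lfloor t/\Delta t\rfloor$. For fixed $s<t$, rescale the part of the path between $l(s)$ and $l(t)$ to unit time. Lemma \ref{lower} gives
\[
W_2^2(p_{l(s)},p_{l(t)})\le(t-s)\,\Delta t\sum_{l(s)\le l<l(t)}\K_l+o(1)\le C(t-s)+o(1).
\]
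By compactness and a diagonal argument, a subsequence satisfies $p_{l(t)}\to\mu_t$ for every $t$. For $0<s<t<1$ we get
\[
\frac{W_2^2(\mu,\mu_s)}s+\frac{W_2^2(\mu_s,\mu_t)}{t-s}+\frac{W_2^2(\mu_t,\nu)}{1-t}\le W_2^2(\mu,\nu).
\]
The triangle and Cauchy--Schwarz inequalities then force $W_2(\mu_s,\mu_t)=(t-s)W_2(\mu,\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Here constants may depend on $\zeta$.

\emph{First, a translation is too cheap.} Let $\Omega^b$ be the set of points of $\Omega$ at distance at least $b$ from $\partial\Omega$. Since $A$ is bounded, we can fix $b>0$ with $\int_{\Omega^{3b}}|A-\Id|^2\ge\zeta/2$. For a symmetric matrix $M$, the average of $(v^TMv)^2$ over unit vectors $v$ is at least $c|M|^2$. So there is $\xi$ with $|\xi|=b$ and $\int_{\Omega^{3b}}\alpha^2\ge c$, where $\alpha_i=\xi^T(A_i-\Id)\xi$. Let $\mu$ be uniform on $\Omega^b$ and let $\nu$ be its translate by $\xi$. Then $W_2(\mu,\nu)=|\xi|$.

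Apply Lemma \ref{upper} with $\epsilon_l=\epsilon t_l(1-t_l)$ and $a=\alpha/C_0$, where the constant $C_0$ bounds $|\alpha|$. The density of $q_l$ is at least $cR(t_l)^{-d}$ on $\Omega\cap B(z_0+t_l\xi,R(t_l))$. If $r_0$ is small, then $R(t_l)\le b$, and Fubini's theorem gives
\[
\int\ip{a\alpha}{q_l}\,d\mu(z_0)\ge c\int_{\Omega^{3b}}\alpha^2\ge c .
\]
Also $\E_{q_l}(a)\le C/h^2$, because $d_{ij}\ge\zeta h$. By \eqref{jensen},
\[
\V_\beta(\Pi\mu,\Pi\nu)-W_2^2(\mu,\nu)\le-c\epsilon+C\epsilon^2\frac{r^2}{h^2}+C\Big(r\log\frac1r+\frac hr\sqrt r\Big).
\]
Take $\epsilon$ to be a small multiple of $h^2/r^2$ and apply Young's inequality to the last term. This gives
\begin{equation}\label{first}
\err(\beta)\ge c\frac{h^2}{r^2}-Cr\log\frac1r .
\end{equation}
If $\beta\le h$, then $h/r=1$, and \eqref{first} proves the theorem for small $r_0$.

\emph{Second, staying at rest is too expensive.} Let $\beta=r\ge h$ and $z\in\Omega$. Consider a path from $\Pi\delta_z$ to itself, with cost $J=\ol\K+\beta^2\ol\I$. Put $\psi_i=|x_i-z|^2$ and $S_l=\beta^2+\ip\psi{p_l}$, so that $S_0\le C\beta^2$. At least half of the mass of $\rho_l$ lies in $B(z,3\sqrt{S_l})$. The H\"older and Sobolev inequalities give $\frac12\le C\sqrt{S_l}\,\TV(\rho_l)$. By Lemma \ref{consistency}(a),
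\[
1/S_l\le C(1+\I_l).
\]
Next, $|\nabla_{ij}\psi|\le2\min\{|x_i-z|,|x_j-z|\}+2h$, so $\E_{p_l}(\psi)\le CS_l$. By \eqref{CE}, $S_{l+1}-S_l\le C\Delta t\sqrt{\K_lS_l}$. Therefore
\[
\beta\log\frac{S_{l+1}}{S_l}\le C\Delta t\,\beta\sqrt{\K_l/S_l}\le C\Delta t\,(\K_l+\beta^2\I_l+\beta^2).
\]
With $S^*=\max_lS_l$, the last two displays give
\[
\frac{\beta^2}{S^*}+\beta\log\frac{S^*}{S_0}\le C(J+\beta^2).
\]
If $S^*\le\beta^{3/2}$, the first term is at least $\beta^{1/2}$. Otherwise the second is at least $c\beta\log\frac1\beta$. So $\err(\beta)\ge c\beta\log\frac1\beta$ for small $r_0$. Adding a small multiple of \eqref{first} finishes the proof.
\end{proof}

\subsection{Periodic meshes}
Let $X\subset\R^d$ be locally finite and invariant under a lattice of covolume $v$. On the Voronoi mesh of $X$, consider the cell problem for periodic symmetric matrices $U_i$:
\begin{equation}\label{cell}
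\sum_{j\in N(i)}\frac{|\sigma_{ij}|}{d_{ij}}(U_i-U_j)=|\Omega_i|(A_i-\Id).
\end{equation}
By \eqref{divform}, the right side sums to zero over a period. So $U$ exists and is unique up to a constant. Put $u_i^\xi=\xi^TU_i\xi$ and define the quartic form
\[
Q(\xi)=\frac1v\sum_{ij}\omega_{ij}(\nabla_{ij}u^\xi)^2=\frac1v\sum_i|\Omega_i|\,u_i^\xi\;\xi^T(A_i-\Id)\xi ,
\]
where the sums run over the edges and the vertices of one period. The form $Q$ vanishes identically if and only if $A_i=\Id$ for all $i$.

\begin{theorem}\label{periodic}
Use the Voronoi mesh of $\Omega\cap\delta X$ in $\Omega$, with $\Delta t\le\delta$. Let $\mu,\nu$ be probability measures supported in the interior of $\Omega$. If $\delta\to0$ and $\delta\ll\beta\ll\delta^{3/4}$, then
\[
\V_\beta(\Pi\mu,\Pi\nu)=W_2^2(\mu,\nu)-\frac{\delta^2}{4\beta^2}\Big(\max_{\pi\ \mathrm{optimal}}\int Q(y-x)\,d\pi+o(1)\Big).
\]
\end{theorem}

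\begin{proof}
Constants may depend on $X,\mu,\nu$. We have $h\asymp d_{ij}\asymp\delta$. Put $\lambda=\delta^2/(4\beta^2)$. Then $\lambda\to0$, while $\sqrt\delta$, $\beta\log\frac1\beta$ and $h/\sqrt\beta$ are all $o(\lambda)$. Fix a smooth cutoff $0\le\theta\le1$, supported in the interior of $\Omega$ and equal to $1$ near the convex hull of the two supports. For small $\delta$, the cells near $\operatorname{supp}\theta$ are dilates of those of $X$.

Regard $U$ as a function on $\delta X$. If $M_i=0$ whenever $\theta_i=\theta(x_i)=0$, then \eqref{cell} gives
\begin{equation}\label{parts}
\sum_i|\Omega_i|(A_i-\Id):M_i=\delta^2\sum_E\omega_{ij}\nabla_{ij}U:\nabla_{ij}M .
\end{equation}
The same argument applies to $b-[b]$, for any periodic function $b$ on $X$ with volume average $[b]$. For $\psi$ vanishing where $\theta$ does, it gives
\begin{equation}\label{average}
\Big|\sum_i|\Omega_i|(b_i-[b])\psi_i\Big|\le C_b\,\delta\,\TV(\psi).
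\end{equation}
We use this for the two functions
\[
u_i^\xi\;\xi^T(A_i-\Id)\xi\qquad\text{and}\qquad b_i^\xi=\frac{\delta^2}{2|\Omega_i|}\sum_{j\in N(i)}\omega_{ij}(\nabla_{ij}u^\xi)^2 .
\]
Both are quartic in $\xi$ with bounded coefficients. Away from $\partial\Omega$ both are periodic with average $Q(\xi)$.

\emph{Upper bound.} Fix a Lipschitz function $\tau:[0,1]\to[0,1]$ vanishing at $0$ and $1$. In Lemma \ref{upper}, take $a=u^\xi/C_0$ and $\epsilon_l=2C_0\lambda\tau(t_l)$, where $C_0$ bounds $|u^\xi|$ for $|\xi|\le\operatorname{diam}\Omega$. Thus $\epsilon=O(\lambda)$. The following estimates are uniform in $l$ and in $z_0\in\operatorname{supp}\mu$, $z_1\in\operatorname{supp}\nu$. We have $\ip\theta{q_l}\to1$ and $\delta\sqrt{\I(q_l)}\le C\delta/\beta\to0$. By \eqref{average} and Lemma \ref{consistency}(a),
\[
\ip{u^\xi\alpha}{q_l}=Q(\xi)+o(1),\qquad\delta^2\E_{q_l}(u^\xi)\le\ip{b^\xi}{q_l}=Q(\xi)+o(1).
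\]
Hence $\ol\K\le|\xi|^2-2\lambda Q(\xi)\int_0^1\tau+o(\lambda)$ and $\beta^2\ol\I\le\lambda Q(\xi)+o(\lambda)$. Apply \eqref{jensen} with the maximizing optimal plan, and then let $\int_0^1\tau\to1$.

\emph{Lower bound.} Consider the minimizers. Lemma \ref{lower}, \eqref{data} and the upper bound give $\beta^2\ol\I\le Ch\,\ol\I^{1/2}+o(\lambda)$. Therefore
\begin{equation}\label{apriori}
\delta\,\ol\I^{1/2}\le C\lambda .
\end{equation}
It is enough to argue along a subsequence. By Theorem \ref{main}, we may assume that the minimizers converge to the geodesic of an optimal plan $\pi$.

Take $\varphi$ from \eqref{dual} for $\mu,\nu$. Let $\phi(t,\cdot)=\varphi(t,\cdot)*\eta_{\sqrt\delta}$, and define $\phi_l,\xi_l$ by \eqref{samples}. Then \eqref{sub} holds, and Lemma \ref{consistency}(c) applies with $\Gamma_i=C/\sqrt\delta$. By \eqref{identity} and \eqref{onesided},
\[
\ol\K\ge W_2^2(\mu,\nu)-C\sqrt\delta-\Delta t\sum_l\sum_i|\Omega_i|(A_i-\Id):M_{i,l},
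\]
where $M_{i,l}=\rho_{i,l}\,\xi_{i,l}\otimes\xi_{i,l}$. Split $M=(1-\theta)M+\theta M$. For $\theta'\in\{\theta,1-\theta\}$ and for either end point $k\in\{i,j\}$ of an edge,
\begin{equation}\label{product}
\nabla_{ij}(\theta'M)=\theta'_k\,\xi_k\otimes\xi_k\,\nabla_{ij}\rho+O\big((\rho_i+\rho_j)/\sqrt\delta\big).
\end{equation}

For the first part, choose the end point where $1-\theta$ is smaller. By Lemma \ref{consistency}(b), \eqref{trace} and \eqref{means}, its contribution at time $t_l$ is at most $C\sqrt\delta+C\delta\,(\I_l\ip{1-\theta}{p_l})^{1/2}$. The time average of $\ip{1-\theta}{p_l}$ tends to zero. So by \eqref{apriori} this part contributes $o(\lambda)$.

For the second part, put $c_{ij}=\min_{k\in\{i,j\}}\theta_k\,\delta\,|\xi_k^T(\nabla_{ij}U)\xi_k|$. By \eqref{parts} and \eqref{product}, its contribution at time $t_l$ is at most $C\sqrt\delta$ plus
\[
\delta\sum_E\omega_{ij}c_{ij}|\nabla_{ij}\rho|\le\beta^2\I_l+\lambda\sum_E\omega_{ij}g_{ij}c_{ij}^2\le\beta^2\I_l+\lambda\sum_i\theta_ip_i\,b_i^{\xi_i}.
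\]
Apply \eqref{average} to each coefficient of the polynomial $b^\xi$. The last sum is then at most $\sum_ip_iQ(\xi_i)+C\sqrt\delta+C\delta\sqrt{\I_l}$. Using \eqref{apriori} again,
\[
\ol\K+\beta^2\ol\I\ge W_2^2(\mu,\nu)-\lambda\,\Delta t\sum_l\sum_ip_{i,l}\,Q(\xi_{i,l})-o(\lambda).
\]

It remains to find the limit of the double sum. Let $0<t<1$, $(x,y)\in\operatorname{supp}\pi$ and $z=(1-t)x+ty$. By \eqref{dual}, $\varphi(1,y)=u(x)+|x-y|^2/2$. If $x'$ is a minimizer in the definition of $\varphi(t,z)$, then
\[
\varphi(1,y)\le u(x')+\frac{|x'-y|^2}2\le u(x')+\frac{|x'-z|^2}{2t}+\frac{|z-y|^2}{2(1-t)}\le\varphi(1,y).
\]
Equality in the middle forces $x'=x$. Wherever $\nabla\varphi(t',z')$ exists, it equals $(z'-x')/t'$ for a minimizer $x'$ at $(t',z')$. So it tends to $y-x$ as $(t',z')\to(t,z)$. Hence $\xi_{i,l}\to y-x$ whenever $(t_l,x_i)\to(t,z)$. For $l=\lfloor t/\Delta t\rfloor$, the extended continuous mapping theorem gives $\sum_ip_{i,l}Q(\xi_{i,l})\to\int Q(y-x)\,d\pi$. Dominated convergence in $t$ finishes the proof.
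\end{proof}

\subsection{Smooth geodesics}
We return to general meshes. Let $\varrho>0$ and $\varphi$ be smooth on a neighborhood of $[0,1]\times\Omega$, with $\int_\Omega\varrho\,dx=1$. Assume that
\[
\partial_t\varrho+\nabla\cdot(\varrho\nabla\varphi)=0,\qquad\partial_t\varphi+\tfrac12|\nabla\varphi|^2=0\qquad\text{on }[0,1]\times\Omega,
\]
and that the flow of $\nabla\varphi$ maps $\Omega$ onto itself. Then $\nabla\varphi\cdot n=0$ on $\partial\Omega$, the curve $\varrho$ is a geodesic between its end points $\mu,\nu$, and \eqref{dual} holds. In this case we use the sampled data $q_l=\mathcal S\varrho(t_l,\cdot)$, without smoothing.

\begin{theorem}\label{smooth}
For every mesh and $\beta>0$, with $C$ depending also on $\varrho$ and $\varphi$,
\[
|\V_\beta(q_0,q_L)-W_2^2(\mu,\nu)|\le C\Big(\frac{h^2}{\beta^2}+\beta^2\Big).
\]
For $\beta=\sqrt h$ the error is at most $Ch$, and the minimizer satisfies
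\[
\ol\I\le C,\qquad\Delta t\sum_{l=0}^{L-1}\|\rho_l-\varrho(t_l,\cdot)\|_{L^1(\Omega)}\le Ch^{1/4}.
\]
\end{theorem}

\begin{proof}
Put $\phi_{i,l}=\varphi(t_l,x_i)$. By \eqref{twosided} with $\xi_i=\nabla\varphi(t_{l+1},x_i)$ and $\Gamma_i=C$, we have $|\HH_l|\le Ch(1+\sqrt{\I_l})$. So by \eqref{identity}, every path from $q_0$ to $q_L$ satisfies
\begin{equation}\label{smoothgap}
|\ol\K-\ol\G-W_2^2(\mu,\nu)|\le Ch(1+\ol\I^{1/2}).
\end{equation}

Consider first $p_l=q_l$, for which $\I_l\le C$. Let $\ip\chi{q_{l+1}}=0$. The Poincar\'e inequality in $BV$ gives $\|\chi\|_{L^1}\le C\sum_E\omega_{ij}|\nabla_{ij}\chi|\le C\E_{q_l}(\chi)^{1/2}$. The normalizing constant $Z_l$ of $q_l$ is $1+O(h)$. Hence, with $\approx$ denoting equality up to $O(h)\E_{q_l}(\chi)^{1/2}$,
\begin{align*}
\frac{\ip\chi{q_{l+1}-q_l}}{\Delta t}&=\sum_i|\Omega_i|\chi_i\frac{\varrho(t_{l+1},x_i)-\varrho(t_l,x_i)}{Z_l\,\Delta t}\approx\int_\Omega\chi\,\partial_t\varrho\,dx\\
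&=\sum_E(\chi_j-\chi_i)\int_{\sigma_{ij}}\varrho\nabla\varphi\cdot n_{ij}\approx\E_{q_l}(\phi_{l+1},\chi).
\end{align*}
So \eqref{residual} holds with $e_l=Ch$, and \eqref{smoothgap} gives $\V_\beta\le W_2^2+C(h+\beta^2)$.

For the minimizer, \eqref{smoothgap} and Young's inequality give
\[
\V_\beta\ge W_2^2+\ol\G+\tfrac12\beta^2\ol\I-C(h+h^2/\beta^2).
\]
Since $2h\le h^2/\beta^2+\beta^2$, the first claim follows. For $\beta=\sqrt h$ we also obtain $\ol\G\le Ch$ and $\ol\I\le C$.

Now fix $k<L$. Let $s=h^{1/4}$ and $e=\rho_k-\varrho(t_k,\cdot)$, extended by zero. Lemma \ref{consistency}(a) gives $\|e-e*\eta_s\|_{L^1}\le Cs(1+\sqrt{\I_k})$. Let $\psi$ solve
\[
\partial_t\psi+\nabla\varphi\cdot\nabla\psi=0,\qquad\psi(t_k,\cdot)=s\,\operatorname{sign}(e*\eta_s)*\eta_s,
\]
on $[0,t_k]\times\Omega$, and put $\psi_{i,l}=\psi(t_l,x_i)$. The function $\psi$ and its first derivatives are bounded by $C$, and its second derivatives by $C/s$. By \eqref{CE} and the definition of $\G_l$,
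\[
\frac{\ip{\psi_{l+1}}{p_{l+1}}-\ip{\psi_l}{p_l}}{\Delta t}=\frac{\ip{\psi_{l+1}-\psi_l}{p_l}}{\Delta t}+\E_{p_l}(\phi_{l+1},\psi_{l+1})+O(\sqrt{\G_l}).
\]
Apply \eqref{twosided} to $\phi_{l+1}\pm\psi_{l+1}$ with $\Gamma_i=C/s$, polarize, and use the equation for $\psi$. The right side is then $O(h/s+h\sqrt{\I_l}+\sqrt{\G_l})$. Sum over $l<k$. Since $\int_\Omega\psi\varrho\,dx$ is constant in time, we get
\[
s\,\|e*\eta_s\|_{L^1}=\int_\Omega e\,\psi(t_k,\cdot)\,dx\le C(h/s+\sqrt h)\le Cs^2 .
\]
Thus $\|e\|_{L^1}\le Cs(1+\sqrt{\I_k})$. Averaging over $k$ finishes the proof.
\end{proof}

\section{Examples}
\emph{A lattice with one node in four removed.} Let $X$ be $\mathbb Z^2$ without the points whose coordinates are both odd, so that $v=4$. The cell of $(0,0)$ is a unit square, with $A=\Id$. The cell of $(1,0)$ is a hexagon of area $\frac32$. It has two faces with $|\sigma_{ij}|=d_{ij}=1$ and four with $|\sigma_{ij}|=1/\sqrt2$, $d_{ij}=\sqrt2$. Hence $A=\operatorname{diag}(\frac43,\frac23)$ there, and $A=\operatorname{diag}(\frac23,\frac43)$ at $(0,1)$. The solution of \eqref{cell} is $U=0$ at $(0,0)$ and $U=\pm\frac1{12}\operatorname{diag}(1,-1)$ at $(1,0)$ and $(0,1)$. So $Q(\xi)=(\xi_1^2-\xi_2^2)^2/48$. If $\nu$ is the translate of $\mu$ by $\xi$, Theorem \ref{periodic} reads
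\[
\V_\beta(\Pi\mu,\Pi\nu)=|\xi|^2-\frac{\delta^2}{192\,\beta^2}\big((\xi_1^2-\xi_2^2)^2+o(1)\big).
\]
Theorem \ref{sharp} also applies. The experiments in \cite{LYO} take $\beta$ much smaller than the grid spacing. On the present mesh, that regime leaves an error of order one.

\emph{Random nodes.} Take the Voronoi mesh of $N$ independent points whose density on $\Omega$ is bounded below, and let $\Delta t\le N^{-1/d}$. By a covering argument, almost surely $h\le C(N^{-1}\log N)^{1/d}$ for large $N$, with $C$ depending on the density. With $\beta^3=h^2/\log\frac1h$, Theorem \ref{main} gives
\[
\err(\beta)\le C\,(N^{-1}\log N)^{2/(3d)}(\log N)^{2/3}.
\]
No control of small cells or short edges is needed. By comparison, the convergence theorem for point clouds in \cite{GT} uses graphs whose degrees tend to infinity.

\section{Discussion}
On an anisotropic mesh, the Fisher information of \cite{LYO} improves the accuracy of the scheme as well as its convexity. The reason is a balance of two terms. An oscillation of relative size $\epsilon$ at the mesh scale saves kinetic energy of order $\epsilon$ and costs $\beta^2\epsilon^2/h^2$, so the net saving is of order $h^2/\beta^2$. The parameter $\beta$ should therefore be large compared with $h$. Our bounds suggest about $h^{2/3}$ for rough data and $h^{1/2}$ for smooth geodesics.

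Three questions remain. (1) Does the expansion in Theorem \ref{periodic} hold in the whole range $\delta\ll\beta\ll(\delta^2/\log\frac1\delta)^{1/3}$? Our proof of the upper bound covers this range, but the lower bound uses $\beta\ll\delta^{3/4}$. (2) What is the best $L^1$ rate in Theorem \ref{smooth}? We do not claim that the exponent $\frac14$ is optimal. (3) Can extrapolation in $\beta$ cancel the leading error terms and so improve on the exponent $\frac23$?

\end{document}
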